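\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\stm}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\prf}{\smallskip\noindent\emph{Proof.}\ }
\newcommand{\eop}{\hfill$\square$\medskip}
\begin{document}

\title{From Random Phases to Heteroclinic Switching\\
in a Class of Large Pulse-Coupled Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that heteroclinic switching can be the typical behavior of
arbitrarily large networks of identical oscillators. The networks consist
of $N$ all-to-all pulse-coupled units with delayed excitation and an
invertible, charge-conserving reset. The delay is below one sixth of the
period, the rise function is any analytic function close to an explicit
non-concave one, and the total coupling is weak and avoids a countable
set. None of these parameters depends on $N$. For all initial phases
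outside a set whose relative volume is exponentially small in $N$, all
but a small fraction of the units form three clusters that split and
reunite in turn forever. The switching times roughly double at each step,
and time averages do not converge. For an open set of phase-coupled
models the same happens with probability tending to one, and it happens
for an open set of distributions in their continuum limit.
\end{abstract}

\maketitle

The long term behavior of a dynamical system is set by its attractors,
but only those with large basins are seen in practice. The distinction
matters most in networks of many units. There, attractors abound, and an
open basin may fill a fraction of state space that is exponentially small
in the number of units. Existence and local stability then say little
about what a large network does.

Oscillators that interact by delayed pulses pose this problem in a sharp
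form. If their reset discards all supra-threshold input, they can have
unstable attractors \cite{TWG,AT,BES}, and simulations indicate that these
attract almost all initial states of large networks \cite{TWG}. Kirst and
Timme \cite{KT} showed for four oscillators that retaining part of this
input makes the dynamics locally invertible and turns a pair of unstable
attractors into a heteroclinic cycle, with exponentially growing switching
times. They reported the same transition in larger networks, and such
switching has since been proposed as a means of computation \cite{NT}.
Slow switching has also long been seen in simulations of large smoothly
coupled populations \cite{HMM,KK}. The analytical results, however, are
local. They concern cycles among a few oscillators or a few exactly
synchronized clusters \cite{KK,AOWT,Bick}. For the continuum limit,
Ref.~\cite{BBK} studies stability conditions as a first step toward
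heteroclinic structures. We know of no earlier proof that switching
attracts a fraction of state space that stays positive as $N\to\infty$.

Here we show that this fraction can tend to one, exponentially fast and at
fixed parameters, at the invertible end of the model family of
Ref.~\cite{KT}. Two obstacles have to be overcome. The trajectory must be
followed from a disordered state all the way to the cycle. Moreover, an
unstable cluster of many units can break up in many ways, so that a
reduction to a few groups might fail after finitely many switches. We
construct a network in which the switching itself restores the groups.

\medskip
We use the model of Ref.~\cite{KT}, with phases measured in radians. The
units $i\in\{1,\dots,N\}$ obey
\begin{equation}
\dot\phi_i=1
\end{equation}
and have potentials $U(\phi_i)$, where the rise function $U$ increases and
satisfies $U(0)=0$ and $U(\phi+2\pi)=U(\phi)+1$. A unit that reaches or
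exceeds the threshold $\phi=2\pi$ sends a pulse, and its potential is
reset to $c\,(U(\phi)-1)$. We take $c=1$, so that no charge is lost and
the reset is $\phi\mapsto\phi-2\pi$. After a delay $\tau$ the pulse raises
the potential of every other unit by the same amount. We specify $U$
through its phase response $Z>0$, a $2\pi$-periodic function with
$U'\propto1/Z$. A pulse then acts as the time-$e$ map $H_e$ of the vector
field $Z$,
\begin{equation}
\phi\mapsto H_e(\phi)=\phi+eZ(\phi)+O(e^2),\qquad e=2\pi\varepsilon/N ,
\end{equation}
where $\varepsilon>0$ measures the total coupling. These maps commute with
each other. At $t=0$ the phases lie in $[0,2\pi)$ and no pulse is in
transit.

Our reference response is
\begin{align}
Z_\mu(\phi)&=30+\Gamma_\mu(\phi-\tau),\nonumber\\
\Gamma_\mu(\theta)&=27\sin\!\big(\theta-\tfrac\pi3\big)-(1-\mu)\sin3\theta
+\tfrac12\sin6\theta-\tfrac{27}{49}\sin\!\big(7\theta-\tfrac\pi3\big),
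\label{Gamma}
\end{align}
with a small parameter $\mu>0$. Put $\Delta=\frac23\sqrt{2\mu}$ and fix a
tolerance $\eta\in(0,\frac1{20}]$. We say that a trajectory
\emph{switches} if there are six disjoint groups $B_j^\pm$,
$j\in\mathbb Z_3$, of at least $(\frac16-\eta)N$ units each, and times
$T_k\to\infty$, with the following properties for all large $k$.
\begin{itemize}
\item[(S1)] The diameter of each group tends to zero exponentially in time.
\item[(S2)] Let $d_j$ be the distance between $B_j^+$ and $B_j^-$, which
together form cluster $j$. Throughout $[T_k,T_{k+1}]$, except for end
segments whose length is bounded independently of $k$, we have
$|d_j/\Delta-1|<\eta$ for $j\equiv k$ and $d_j<\eta\Delta$ for the other
two clusters. At the midpoint of the interval these two distances are
exponentially small in $T_k$.
\item[(S3)] $2-\eta<(T_{k+1}-T_k)/(T_k-T_{k-1})<2+\eta$.
\end{itemize}
Phase differences are read once per period, at instants when no pulse from
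the groups is in transit. These properties are what we mean by
heteroclinic switching. They imply that the time average of $d_j^2$ does
not converge. Indeed, for large $k\equiv j$ it exceeds $0.4\Delta^2$ at
time $T_{k+1}$ and is below $0.3\Delta^2$ at time $T_{k+3}$.

\stm{Theorem 1.}\emph{Let $\tau\in(0,\pi/3)$. For every sufficiently small
$\mu>0$ there are a $C^2$-neighborhood of $Z_\mu$ and an $\varepsilon_0>0$
with the following property. Let $Z$ be real-analytic and lie in this
neighborhood, let $\varepsilon\in(0,\varepsilon_0)$ lie outside a countable
set that depends only on $Z$ and $\tau$, and let $N\ge\varepsilon^{-2}$.
Then the trajectory switches for Lebesgue-almost all initial phases with}
\begin{equation}
\sup_{0\le\phi\le2\pi}\Big|\frac{\#\{i:\phi_i(0)\le\phi\}}N-\frac\phi{2\pi}\Big|
\le\varepsilon^2 .\label{disc}
\end{equation}
\emph{In particular, independent uniform initial phases lead to switching
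with probability at least $1-2\exp(-2\varepsilon^4N)$.}

\medskip
The last sentence follows from the Dvoretzky--Kiefer--Wolfowitz inequality
\cite{Massart}, which bounds the probability that the left side of
\eqref{disc} exceeds $x$ by $2\exp(-2Nx^2)$.

The proof also covers the phase model and its continuum limit,
\begin{equation}
\dot\theta_i=\frac1N\sum_l\Gamma(\theta_i-\theta_l),\qquad\qquad
\partial_tP+\partial_\theta\big(P\;\Gamma*P\big)=0 .\label{KD}
\end{equation}
In the second equation $P$ is a probability measure transported along
characteristics, and groups are transported sets of mass at least
$\frac16-\eta$.

\stm{Theorem 2.}\emph{For every sufficiently small $\mu>0$ and every
$\Gamma$ in a $C^2$-neighborhood of $\Gamma_\mu$ the following holds.
(a) The phase model, started from independent uniform phases, switches
with probability tending to one as $N\to\infty$. (b) The continuum
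equation switches for all initial measures in a weakly open set that
contains smooth positive densities.}

\medskip
The proof follows the trajectory. It leaves the disordered state along the
third harmonic (Lemmas 1 and 2) and approaches a symmetric state of six
groups (Lemma 3). From there it either switches forever (Lemmas 4 and 5)
or stays near that state, which has probability zero (Lemma 6).

Some ingredients are classical. The limiting equations for the three
clusters, and the Lyapunov function $W$ used below, go back to May and
Leonard \cite{ML}; see also \cite{GH} and, for time averages, \cite{Gaun}.
Following a dominant unstable mode to finite amplitude is a standard method
\cite{GS}. Coupling functions have been designed through their derivatives
at cluster states in Ref.~\cite{OMA}. What is new is the control of the
whole route, and of the interior of the clusters, for all times and
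uniformly in $N$.

Throughout, $Z(\phi)=Z_0+\Gamma(\phi-\tau)$, where $\Gamma$ has mean zero.
Constants $C$ and those implied by $O(\cdot)$ do not depend on $\mu$,
$\varepsilon$, $N$ or the accuracy $\delta$ introduced later. We lift the
phases to $\mathbb R$, so that a unit fires when it passes a multiple of
$2\pi$. For small $\varepsilon$, each unit fires at most once in any time
interval of length $\pi$. This follows by induction in steps of $\tau$,
because $N$ pulses advance a phase by only $O(\varepsilon)$. Hence the
offsets $x_i=\phi_i-t$ vary by $O(\varepsilon)$ over bounded times.

\medskip
We first average the dynamics. Uniform phases deviate from the asynchronous
state by only $O(\varepsilon)$, so we need an error that is small
\emph{relative} to this deviation. Define $\omega=1+O(\varepsilon)$ and a
new phase $\psi=\Psi(\phi)$ by
\[
\Psi(\phi)=\int_0^\phi\frac{\omega\,d\phi'}{1+\varepsilon\omega Z(\phi')},
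\qquad\Psi(2\pi)=2\pi .
\]
Number the units by increasing initial phase. For labels
$m\in[2\pi(i-1)/N,\,2\pi i/N)$ define $u$ by
$m+u(m,t)=\psi_i(t)-\omega t$, and extend $u$ periodically in $m$. Write
$\|\cdot\|$ for the supremum over labels and $\langle\cdot\rangle$ for the
mean over labels, and put
\begin{equation}
F(u)(m)=\frac1{2\pi}\int_0^{2\pi}\Gamma\big(m+u(m)-m'-u(m')\big)\,dm' .
\end{equation}

\stm{Lemma 1.}\emph{Let $N\ge\varepsilon^{-2}$ and
$\tau\le t_0\le t_1\le t_0+1/\varepsilon$. If $\|u\|\le D$ on $[0,t_1]$
and $D\ge\varepsilon$, then}
\[
u(t_1)-u(t_0)=\varepsilon\int_{t_0}^{t_1}F(u)\,dt+O(\varepsilon D).
\]

\prf Put $Y=(\Psi'Z)\circ\Psi^{-1}$, so that $Y=Z+O(\varepsilon)$ in $C^1$.
Between pulses $\dot\psi_i=\omega-\varepsilon\omega Y(\psi_i)$, and a pulse
adds $eY(\psi_i)+O(e^2)$. Let $n(t)$ be $2\pi/N$ times the number of spikes
sent up to time $t-\tau$, and let $q(t)=n(t)-\omega(t-\tau)$. Processing
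simultaneous pulses one by one, we have
$d\psi_i-\omega\,dt=\varepsilon Y(\psi_i)\,dq$ up to an error
$O(\varepsilon/N)$ per unit time. This error includes the missing
self-interaction. Furthermore,
\begin{equation}
n(t)=\int_0^{2\pi}\Big\lfloor\frac{m+u(m,t-\tau)+\omega(t-\tau)}{2\pi}
\Big\rfloor\,dm .\label{count}
\end{equation}
The integral is monotone in $u$ and equals $\omega(t-\tau)+z$ for
$u\equiv z$. Thus $|q|\le D$. The measure $d\psi_i-\omega\,dt$ has total
variation $O(\varepsilon)$ per unit time, so integration by parts gives,
on the labels of unit $i$,
\begin{equation}
u(t_1)-u(t_0)=-\varepsilon\omega\int_{t_0}^{t_1}Y'(\psi_i)\,q\,dt
+O(\varepsilon D).\label{parts}
\end{equation}
In particular, after time $\tau$ the function $u$ varies by
$O(\varepsilon D)$ over bounded times.

Fix $t$, and let $q^0$ be obtained from \eqref{count} by freezing $u$ at
time $t$. It has period $T=2\pi/\omega$. By monotonicity, $n$ lies between
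two time shifts of its frozen version by $O(\varepsilon D)$, so
$\int_t^{t+T}|q-q^0|=O(\varepsilon D)$. For $t<2\tau$ the bound is only
$O(\varepsilon)$, but this concerns a single period and changes
\eqref{parts} by $O(\varepsilon^2)$. Freezing $\psi_i-\omega t$ as well and
integrating by parts again yields
\[
-\omega\int_t^{t+T}Y'(\psi_i)\,q\,dt'=\frac{2\pi}N\sum_l
Y\big(\psi_i(t)-\psi_l(t)+\omega\tau\big)-\int_0^{2\pi}Y+O(\varepsilon D).
\]
The main term is $TF(u)$, with $\Gamma$ replaced by a function of mean zero
that is $O(\varepsilon)$-close to it in $C^1$. Since $F(0)=0$ for every
coupling function of mean zero, this replacement costs $O(\varepsilon D)$.
Summing over periods proves the claim.\eop

In the slow time $s=\varepsilon(t-\tau)$ we are thus led to $du/ds=F(u)$.
Write $F(u)=Lu+Q(u)$, where
\[
Lu(m)=-\frac1{2\pi}\int_0^{2\pi}\Gamma'(m-m')u(m')\,dm',\qquad
\|Q(u)-Q(\tilde u)\|\le C(\|u\|+\|\tilde u\|)\|u-\tilde u\| .
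\]
The operator $L$ is diagonal in the Fourier basis. For $\Gamma_\mu$, the
harmonics $1,3,6,7$ have growth rates $-\frac{27}4$, $\frac32(1-\mu)$,
$-\frac32$, $\frac{27}{28}$, and all others have rate zero. Let $\Pi$ be
the projection onto the third harmonic and $\lambda$ its growth rate. For
small $\mu$ and $\Gamma$ near $\Gamma_\mu$ we have $1.4<\lambda<1.6$,
$\|e^{sL}\Pi u\|=e^{\lambda s}\|\Pi u\|$, and
$\|e^{sL}(1-\Pi)\|\le Ce^{s}$ for $s\ge0$.

For $\xi$ in the range of $\Pi$ with $\|\xi\|=\rho$ small, consider
\[
u_\xi(s)=e^{sL}\xi+\int_{-\infty}^se^{(s-s')L}Q(u_\xi(s'))\,ds',\qquad s\le0 .
\]
For the unknown $u_\xi-e^{sL}\xi$ this is a uniform contraction in the norm
$\sup_{s\le0}e^{-2s}\|\cdot\|$. It therefore defines a solution
$u_\xi(s)=e^{sL}\xi+O(\rho^2e^{2\lambda s})$ of $du/ds=F(u)$ that depends
continuously on $\xi$ and on $\Gamma\in C^2$.

\stm{Lemma 2.}\emph{Fix $M\ge1$, and then $\rho$ sufficiently small. Let
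$u(s)$ satisfy $\|\Pi u(0)\|=a$, $\|u(0)\|\le Ma$, and}
\[
u(s_2)-u(s_1)=\int_{s_1}^{s_2}F(u)\,ds+O\Big(a\sup_{[0,s_2]}\|u\|\Big)
\qquad(0\le s_2-s_1\le1).
\]
\emph{Put $s_a=\lambda^{-1}\log(\rho/a)$ and $\xi=e^{s_aL}\Pi u(0)$. Then
$\|u(s_a)-u_\xi(0)\|\to0$ as $a\to0$, uniformly in $u$ and $\Gamma$.}

\prf Let $f(s)=\|u(s)-u_\xi(s-s_a)\|/(ae^{\lambda s})$, and note that
$u_\xi(-s_a)=\Pi u(0)+O(a^2)$. Suppose that
$\|u(s)\|\le M'ae^{\lambda s}$ so far. Variation of constants, with the
error integrated by parts over unit intervals, gives
\[
f(s)\le CMe^{-(\lambda-1)s}+CM'a(1+s)+CM'\int_0^sae^{\lambda s'}f(s')\,ds' .
\]
The kernel has mass at most $CM'\rho$ on $[0,s_a]$. Choose $M'$ to be a
large multiple of $M$, and $\rho$ so that this mass is below $\frac12$. For
small $a$ we get $f\le2CM+1$, which improves the assumed bound on $u$. That
bound therefore holds up to $s_a$. Now multiply the inequality by
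$ae^{\lambda s}$ and integrate. Since $ae^{s_a}\to0$ and $as_a\to0$, we
find $\int_0^{s_a}ae^{\lambda s}f\,ds\to0$, and hence $f(s_a)\to0$.\eop

The lemma applies to the initial phases \eqref{disc}. No pulse arrives
before time $\tau$, and $\Psi'=1-\varepsilon(Z-Z_0)+O(\varepsilon^2)$.
Therefore $\|u\|=O(\varepsilon)$ for $0\le t\le\tau$, and at $t=\tau$
\begin{equation}
u(m)=\varepsilon g(m)+O(\varepsilon^2),\qquad g'=-\Gamma ,\label{seed}
\end{equation}
with $g$ bounded. The third harmonic of $g$ has amplitude close to
$\frac13$. So $a$ is of order $\varepsilon$, $M$ is a fixed constant, and
Lemma 1 supplies the required error bound.

\medskip
We next determine where the solutions $u_\xi$ lead. Up to a shift of
labels, $\xi=-\rho\sin3m$. Let $\ell_*\approx\sqrt{\mu/18}$ be the small
positive solution of $\cos6\ell_*=1-\mu$.

\stm{Lemma 3.}\emph{Let $\Gamma=\Gamma_\mu$ and $\xi=-\rho\sin3m$. As
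$s\to\infty$, $m+u_\xi(m,s)\to2\pi j/3\pm\ell_*$, locally uniformly on the
six intervals $0<\pm(m-2\pi j/3)<\pi/3$.}

\prf On functions $u$ that are odd and $2\pi/3$-periodic, the harmonics $1$
and $7$ of $\Gamma_\mu$ cancel in $F$. Hence $F$ preserves this class, and
$u_\xi$ belongs to it. Put $\chi=3(m+u_\xi)$, $w=\cos\chi$ and
$r_k=\langle\cos k\chi\rangle$. Then
\begin{equation}
\frac{dw}{ds}=3(1-w^2)\big[(1-\mu)r_1-r_2w\big],\qquad
r_1=\langle w\rangle,\quad r_2=2\langle w^2\rangle-1 .\label{w}
\end{equation}
The function $E=\frac12(1-\mu)r_1^2-\frac18r_2^2$ satisfies
\[
\frac{dE}{ds}=3\big\langle(1-w^2)[(1-\mu)r_1-r_2w]^2\big\rangle\ge0 .
\]
As $s\to-\infty$ we have $r_1\sim\frac32\rho e^{\lambda s}$ and
$r_2=O(e^{2\lambda s})$. So $E>0$ and $r_1>0$ at all times, and $r_1$ stays
away from zero as $s\to\infty$. By \eqref{w}, the half of the labels with
$\cos3m>0$ keeps $w>0$ forever.

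Since $E$ is bounded and $dE/ds$ is uniformly continuous, $dE/ds\to0$.
Every weak limit of the distribution of $w$ is therefore supported on
$\pm1$ and on the zero $w_0$ of the bracket in \eqref{w}, if there is one.
Suppose such a limit had $r_2\le0$. Then $w_0$ is negative or absent, so at
least half of the mass sits at $w=1$ and none sits at $w=0$. This gives
$r_2>0$, a contradiction. Hence $r_2>0$ for all large $s$.

For $\sin3m\neq0$ the variable $z=\operatorname{artanh}w$ is finite and
obeys $dz/ds=3[(1-\mu)r_1-r_2\tanh z]$. Once $r_2>0$, differences of $z$
between labels cannot grow. Every limit is thus a point mass, located at
$w=1$ or at $w=\cos3\ell_*$. The limit set is connected, so only one of the
two occurs. In the first case $r_1,r_2\to1$, and the equation keeps each
$z$ bounded above, which is absurd. In the second case the equation gives
$w\to\cos3\ell_*$ for each of these labels. The sign of $\sin\chi$ is
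conserved, which identifies the limits. The order of the labels is
conserved too, which gives local uniformity.\eop

We call this symmetric state of six equal groups $S$. To describe nearby
states, mark one unit in each of six groups $B_j^\pm$ and write the marked
offsets, modulo $2\pi$, as
\begin{equation}
x_j^\pm=\frac{2\pi j}3+p_j\pm\ell_j,\qquad
X_j=\frac{9\ell_j^2}{2\mu}=\Big(\frac{2\ell_j}\Delta\Big)^2,\qquad
\Sigma=X_0+X_1+X_2 .
\end{equation}
We regard $p=(p_j)$ modulo constants, with the Euclidean norm. At $S$ we
have $p=0$ and $X_j=\frac14+O(\mu)$. Given $\delta\le\mu^3$, call a state
\emph{admissible} if each group has at least $(\frac16-\delta)N$ units and
diameter at most $\delta$, and if $|p|\le\mu^2$, $\ell_j>0$,
$\frac15\le X_j\le\frac13$ and $\Sigma\ge\frac34-\sqrt\mu$. Units outside
the six groups are called \emph{strays}, and nothing is assumed about them.

By Lemma 3, for $\Gamma_\mu$ the solutions $u_\xi$ produce such groups, with
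room to spare, after a finite slow time. Over this time, Lemmas 1 and 2,
the continuity of $u_\xi$ in $\Gamma$, and Gronwall's inequality keep the
network uniformly close to one of these solutions. Consequently, \emph{for
each $\delta$, if $Z$ is close enough to $Z_\mu$ and $\varepsilon$ is small
enough, every trajectory that starts in \eqref{disc} is admissible during
some full period.}

\medskip
We now turn to the dynamics of admissible states for all later times. We
sample it at the times $t_n$ at which the marked unit of $B_0^+$ passes the
phase $\phi_*=(\tau+\pi/3)/2$ modulo $2\pi$. One such round lasts
$2\pi+O(\varepsilon)$. We assign to it the slow time $h=2\pi\varepsilon$
and the time $6\mu h$ on a still slower scale $\sigma$, with $\sigma=0$ at
the start. Logarithms are interpolated linearly between samples, and a
prime on them denotes $d/d\sigma$.

\stm{Lemma 4.}\emph{Let $\mu$ be small, and let $\varepsilon$, $1/N$ and
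$\|Z-Z_\mu\|_{C^2}$ be at most $\delta$. Start from an admissible state at
a sampling time. Then for all $\sigma\ge0$ we have $|p|\le\mu$,
$|\Sigma-\frac78|\le\frac18+O(\sqrt\mu)$, and}
\begin{equation}
(\log X_j)'=1-X_j-3X_{j+1}+O(\sqrt\mu).\label{LV}
\end{equation}
\emph{Each group has diameter at most $20\delta e^{-\sigma/8}$.}

\prf We argue by induction over rounds, assuming $|p|\le\mu$, $X_j\le2$ and
diameters at most $20\delta$. At $t_n$ all group members have phases within
$O(\sqrt\mu)$ of $\phi_*+2\pi\mathbb Z/3$. So none of their pulses is in
transit, and each of them delivers exactly one pulse during the round. When
the pulse of unit $l$ arrives, $\phi_i\equiv\tau+x_i-x_l+O(\varepsilon)$.
The strays deliver $O(\delta N)$ pulses. With
$V(x)=\frac16\sum_{j,\pm}\Gamma_\mu(x-x_j^\pm)$, every unit, stray or not,
therefore moves by
\begin{equation}
x_i(t_{n+1})-x_i(t_n)=h\,[Z_0+V(x_i)+O(\delta)] .\label{pos}
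\end{equation}

Distances inside a cluster will become far smaller than $e$, so they need a
multiplicative estimate. We claim that two members of a cluster with
$x_i<x_k$ satisfy
\begin{equation}
\log\frac{(x_k-x_i)(t_{n+1})}{(x_k-x_i)(t_n)}
=h\Big[\frac1{x_k-x_i}\int_{x_i}^{x_k}V'\,dx+O(\delta)\Big].\label{gap}
\end{equation}
A pulse received by both units multiplies their distance by the mean of
$H_e'=1+eZ'+O(e^2)$ between them. So \eqref{gap} holds if $i$ is replaced
by a copy of itself that receives exactly the pulses received by $k$. Unit
$i$ and its copy differ in the timing of one pulse: the unit receives that
of $k$, and the copy receives that of $i$. Because all pulses advance the
phase, these two are sent at most $C(x_k-x_i)$ apart. The map $H_e$
commutes with all other pulses, and it commutes with a free drift of
duration $t$ up to $O(et)$. Unit and copy thus end up $O(e)(x_k-x_i)$
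apart, and $e=h/N\le h\delta$. This proves \eqref{gap}. Units with equal
phases remain equal.

The function \eqref{Gamma} was chosen so that at $\theta=0,2\pi/3,4\pi/3$
\begin{equation}
\Gamma_\mu'=3\mu+\tfrac{81}7\,(1,1,-2),\qquad\Gamma_\mu''=(0,0,0),\qquad
\Gamma_\mu'''=-27\mu+(0,0,-243).\label{jets}
\end{equation}
Taylor expansion of \eqref{pos} gives, per unit of slow time and up to a
common constant,
\begin{equation}
\frac{dp_j}{ds}=\tfrac{27}7(p_j-p_{j-1})-\tfrac{54}7(p_j-p_{j+1})+O(\mu^2).
\label{center}
\end{equation}
The linear part $A$ is circulant, and on nonconstant modes its eigenvalues
have real part $-\frac{81}{14}$. Hence $|p|=O(\mu^2)$. Similarly, for
$x=O(\sqrt\mu)$,
\[
V'\big(\tfrac{2\pi j}3+p_j+x\big)=3\mu-\tfrac{81}2\big(x^2+\ell_{j+1}^2\big)
+O(\mu^{3/2}).
\]
For the two marked units of cluster $j$, \eqref{gap} averages this over
$|x|\le\ell_j$, which yields \eqref{LV}. For two units of the same group,
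\eqref{gap} evaluates it at $x=\pm\ell_j+O(\delta)$. Subtracting the two
rates gives the key relation
\begin{equation}
\Big(\log\frac{x_k-x_i}{\ell_j}\Big)'=-X_j+O(\sqrt\mu).\label{shape}
\end{equation}

With $\Sigma_2=X_0X_1+X_1X_2+X_2X_0\in[0,\Sigma^2/3]$, Eq.~\eqref{LV} implies
\begin{equation}
(\log\Sigma)'=1-\Sigma-\Sigma_2/\Sigma+O(\sqrt\mu).\label{Sigma}
\end{equation}
So $\Sigma$ stays between $\frac34-O(\sqrt\mu)$ and $1+O(\sqrt\mu)$. Now put
$I_j=\int_0^\sigma X_j$. Since $X_j(\sigma)/X_j(0)\le10$, integrating
\eqref{LV} gives $I_j+3I_{j+1}\ge(1-C\sqrt\mu)\sigma-3$. Add three times
this inequality for $j-1$ to the one for $j$:
\[
7I_j+3(I_0+I_1+I_2)\ge4(1-C\sqrt\mu)\sigma-12 .
\]
As $I_0+I_1+I_2\le(1+C\sqrt\mu)\sigma$, we obtain
$7I_j\ge(1-C\sqrt\mu)\sigma-12$, with a larger $C$. By \eqref{shape}, the
ratio of a group's diameter to $\ell_j$ is then at most $6e^{-\sigma/8}$
times its initial value. Also $\ell_j(\sigma)\le\sqrt6\,\ell_j(0)$. All
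assumptions of the induction are thereby improved.\eop

Equation \eqref{shape} is the mechanism behind both theorems. While a
cluster is split, its two halves contract relative to their distance. While
it is closed, they lose almost nothing. Every cluster is split for a
positive fraction of the time, so it keeps breaking at the same place,
however many units it contains.

\stm{Lemma 5.}\emph{Let $\kappa>0$, and then let $\mu$ be small. In the
situation of Lemma 4, either the trajectory switches, or $X=(X_j)$
eventually stays within $\kappa$ of $X^*=(\frac14,\frac14,\frac14)$. The
first alternative holds if $W=27X_0X_1X_2/\Sigma^3\le0.99$ initially.}

\prf By \eqref{LV} and \eqref{Sigma},
\[
(\log W)'=-\frac1{2\Sigma}\sum_j(X_j-X_{j+1})^2+O(\sqrt\mu).
\]
Choose $\beta\le0.01$ small in terms of $\kappa$, and $\mu$ small in terms
of $\beta$. If $W>1-\beta$ forever, then $X_j/\Sigma=\frac13+O(\sqrt\beta)$,
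and \eqref{Sigma} brings $\Sigma$ within $O(\beta+\sqrt\mu)$ of $\frac34$.
This is the second alternative. Otherwise $W\le1-\beta$ at some time. From
then on $\log W$ decreases at a rate bounded away from zero, so
$\min_jX_j\to0$.

In this case we use the following consequence of \eqref{LV}:
\begin{equation}
\Big(\log\frac{X_{j+1}}{X_j}\Big)'=X_j+2X_{j+1}+O(\sqrt\mu)\ge\frac12
\qquad\text{whenever }X_{j-1}\le\sqrt\mu .\label{ratio}
\end{equation}
No coordinate $X_j$ can remain the largest forever. If it did, it would
eventually exceed $\frac38-C\sqrt\mu>\frac13$. Then $X_{j-1}\to0$ by
\eqref{LV}, and $X_{j+1}$ would overtake $X_j$ by \eqref{ratio}.

Hence there are arbitrarily late times $\sigma_k$ at which
$X_j=X_{j+1}\ge X_{j-1}$ for some $j$. At such a time
$\Lambda_k=-\log X_{j-1}$ is large. Write $O_\mu(1)$ for quantities bounded
in terms of $\mu$ alone. By \eqref{ratio} and \eqref{Sigma}, after a time
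$O_\mu(1)$ we have $X_j\le\sqrt\mu$ and $X_{j+1}=1+O(\sqrt\mu)$. This
persists until $X_{j-1}$ reaches $\sqrt\mu$. In the meantime
\[
(\log X_{j-1})'=1+O(\sqrt\mu),\qquad(\log X_j)'=-2+O(\sqrt\mu).
\]
When $X_{j-1}=X_{j+2}$ reaches $\sqrt\mu$, the coordinate $X_j$ is extremely
small. So \eqref{ratio}, with $j+1$ in place of $j$, makes $X_{j+2}$ equal
to $X_{j+1}$ after a further time $O_\mu(1)$. Call this time
$\sigma_{k+1}$. We have shown that
\[
\sigma_{k+1}-\sigma_k=(1+O(\sqrt\mu))\Lambda_k+O_\mu(1),\qquad
\Lambda_{k+1}=(2+O(\sqrt\mu))\Lambda_k+O_\mu(1).
\]
The argument now repeats. It gives (S2) and (S3) when $\mu$ is small in
terms of $\eta$, and Lemma 4 gives (S1).\eop

It remains to exclude the second alternative. The estimates so far cannot
do this, because their errors could balance the instability of $S$.

\stm{Lemma 6.}\emph{Choose $\kappa$, then $\mu$, then $\delta$ sufficiently
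small. Let $Z$ be real-analytic. For all $\varepsilon$ outside a countable
set, and all $N$, the initial phases that lead to the second alternative of
Lemma 5 form a null set.}

\prf Below, $o(1)$ refers to $\delta\to0$ at fixed $\mu$ and is uniform in
$N$ and $\varepsilon$.

(i) \emph{The groups approach $S$.} Consider the six-oscillator equation
$dx_j^\pm/ds=V(x_j^\pm)$, modulo rotations, on the compact set $K$ where
$|X-X^*|\le\kappa$ and $|p|\le\mu$. The state $S$ is an equilibrium. Put
$\hat p=p/\mu$ and $\hat X=X-X(S)$. For this equation the remainders in
\eqref{LV} and \eqref{center} are analytic in $(\sqrt\mu,X,\hat p)$, so the
same bounds hold for their derivatives in $X$ and $\hat p$. Hence
\[
\frac{d\hat p}{ds}=A\hat p+O(\mu)(|\hat p|+|\hat X|),\qquad
\frac{d\hat X}{d\sigma}=J\hat X+O(\kappa+\sqrt\mu)(|\hat p|+|\hat X|),
\]
where $(J\hat X)_j=-\frac14(\hat X_j+3\hat X_{j+1})$. The eigenvalues of $J$
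have real parts $-1,\frac18,\frac18$. Both $A$ and $J$ are hyperbolic, so
on an orbit that stays in $K$ for all positive and negative times, the
suprema of $|\hat p|$ and $|\hat X|$ are at most $C(\kappa+\sqrt\mu)$ times
their sum. Thus $S$ is the only such orbit. The linearization at $S$ has
three eigenvalues $6\mu(\operatorname{spec}J+O(\sqrt\mu))$, two of which
have positive real part.

By \eqref{pos}, the marked units follow this equation with an error
$O(\delta)$. In the second alternative they eventually stay in $K$. They
then eventually stay within $o(1)$ of $S$. Otherwise a limit of time
translates as $\delta\to0$ would be another complete orbit in $K$.

(ii) \emph{The strays settle.} By \eqref{pos}, every unit then follows, in
the frame of $S$ and with error $o(1)$, the vector field
\[
v(x)=(1-\mu)\sin3x\,(\cos3x-\cos3\ell_*)
\]
on the circle. This field has twelve zeros, all simple. So each unit
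eventually stays within $o(1)$ of one of them. From some sampling time on,
the vector of offsets therefore stays, modulo constants, within
$\delta'=o(1)$ of a fixed vector $\theta\in\mathbb R^N$ whose entries are
zeros of $v$. There are countably many choices of $\theta$ and of the
groups. Fix one.

(iii) \emph{Few states stay near $\theta$.} All zeros of $v$ lie within
$\ell_*$ of $\pi\mathbb Z/3$, and $0<\tau<\pi/3$. Near $\theta$, therefore,
no pulse at all is in transit at the sampling times, and no pulse arrives
while a unit is near threshold. One round defines a map $\Phi$ of the
offsets on the convex set of vectors within $\delta'$ of $\theta$ modulo
constants. It is analytic for each order of arrival of the pulses, and it
is continuous because simultaneous pulses commute.

Let $y$ be a variation of the offsets. It shifts the firing time of unit
$l$ by $-y_l$, with $y_l$ taken at that firing. The pulse of $l$ thus
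changes $y_i$ by $(H_e'-1)(y_i-y_l)$. Summing over a round gives
$D\Phi=1+h(\mathcal J+o(1))$ in the supremum norm, where
\[
(\mathcal Jy)_i=v'(\theta_i)\,y_i-\frac16\sum_{B}
\Gamma_\mu'(\theta_i-\theta_B)\,\bar y_B .
\]
Here $B$ runs over the six groups, $\theta_B$ is the position of $B$ in
$S$, and $\bar y_B$ is the mean of $y$ over $B$. By convexity, the
difference of two orbits of $\Phi$ also evolves under operators
$1+h(\mathcal J+o(1))$.

The subspace on which all $\bar y_B$ vanish is invariant under
$\mathcal J$, and there $\mathcal J$ is diagonal with entries
$v'(\theta_i)$. On the quotient, $\mathcal J$ is the linearization from
(i). So $\mathcal J$ is annihilated by a polynomial that does not depend on
$N$, and its norm is bounded. Its spectral projections and its exponential
are thus polynomials in $\mathcal J$ with coefficients independent of $N$,
and they obey uniform bounds.

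Let $\Pi^+$ be the projection belonging to the eigenvalues with positive
real part. It is nonzero by (i), and it annihilates constants. In adapted
norms, which are uniformly equivalent to the supremum norm, the cone
$\|(1-\Pi^+)y\|\le\|\Pi^+y\|$ is invariant for small $\delta$, and
$\|\Pi^+y\|$ grows geometrically in it. Two orbits that both stay near
$\theta$ modulo constants cannot differ by a nonzero vector of this cone.
The closed set of states that stay near $\theta$ therefore meets each line
parallel to a fixed vector in the range of $\Pi^+$ at most once. By
Fubini's theorem it is null.

(iv) \emph{Null sets have null preimages.} To a finite piece of a trajectory
assign its ordered list of events, breaking ties in a fixed way. There are
three kinds of event.
\begin{itemize}
\item Unit $i$ drifts into the threshold $2\pi k$ and fires at time
$2\pi k-x_i$.
\item A pulse sent at time $t$ arrives. This replaces $x_i$ by
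$H_e(x_i+t+\tau)-t-\tau$ for every unit except the sender.
\item That pulse makes a unit fire, at time $t+\tau$.
\end{itemize}
For a fixed list, these formulas define a map from initial to final offsets
for \emph{all} $(x,\varepsilon)\in\mathbb R^N\times\mathbb R$, whether or
not the list is realized. This map is real-analytic, and it is the identity
at $\varepsilon=0$. So its Jacobian determinant in $x$ vanishes identically
for at most countably many $\varepsilon$. Exclude these values for all
lists and all $N$. For any other $\varepsilon$, each such map is a local
diffeomorphism outside a null set, so its preimages of null sets are null.
A countable union over lists, groups and $\theta$ completes the proof.\eop

\noindent\emph{Proof of Theorem 1.} Choose $\kappa,\mu,\delta$ as in Lemmas
4--6. Then choose the neighborhood of $Z_\mu$ and $\varepsilon_0$ so small
that the hypotheses of Lemma 4 hold and every trajectory from \eqref{disc}
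becomes admissible. By Lemmas 5 and 6, almost every one of these
trajectories switches.\eop

\noindent\emph{Proof of Theorem 2.} A rotating frame removes the mean of
$\Gamma$. For \eqref{KD}, the estimates \eqref{pos} and \eqref{gap} hold as
differential equations, by direct substitution. So Lemmas 4 and 5 hold for
both equations in \eqref{KD}. Lemma 6 holds for the phase model without
analyticity: in (iii) use the variational equation, and in (iv) use that
the flow is a diffeomorphism.

(a) Define $u$ by $m+u(m)=\theta_i$ on the labels of unit $i$, so that
$du/ds=F(u)$ exactly. Initially $\sqrt N\|u\|$ is bounded in probability
\cite{Massart}. Moreover,
\[
\frac1N\sum_le^{-3{\rm i}\theta_l}=-3{\rm i}\,\langle ue^{-3{\rm i}m}\rangle
+O(\|u\|^2).
\]
By the central limit theorem, $\sqrt N\,\Pi u$ converges in law to a
nondegenerate Gaussian. Thus $\|u\|\le b/\sqrt N$ and
$\|\Pi u\|\ge1/(b\sqrt N)$ with a probability that tends to one as first
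$N\to\infty$ and then $b\to\infty$. On this event, after a time that
depends only on $b$, we have $\|u\|\le2\|\Pi u\|$ for large $N$, while
$\|u\|$ is still of order $N^{-1/2}$. Lemma 2 now applies with $M=2$, and
the rest of the proof is that of Theorem 1.

(b) Take six open arcs of length $\delta$, centered at the positions with
$p=0$ and $X=(0.3,0.25,0.25)$. The measures that give each arc a mass
greater than $\frac16-\delta$ form a weakly open set, which contains smooth
positive densities. Mark the characteristics that start at the centers.
These states are admissible and have $W<0.99$, so they switch by
Lemma 5.\eop

In summary, we have identified pulse-coupled networks, with all parameters
independent of their size, in which heteroclinic switching attracts all but
an exponentially small fraction of initial phases. The exponential growth
of switching times that Ref.~\cite{KT} found near a cycle of four
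oscillators holds here for almost the whole state space of a large network,
with exponent close to $\log2$. No clusters have to be prepared. They form
from disorder and are kept intact by the switching. For the corresponding
phase models, switching also survives the limit $N\to\infty$, so it is not
an effect of finite size.

The result has clear limits. The rise function is designed and is not
concave. The splitting distance $\Delta$ is small, though independent of
$N$. We do not describe the motion of the small fraction of stray units
along switching trajectories, and hence we do not identify the full limit
set. Finally, we treat only the reset $c=1$. For $c<1$, a late pulse from a
stray could cut a tightly synchronized cluster at an uncontrolled place,
which our argument does not exclude. In particular, we do not prove the
prevalence of unstable attractors at $c=0$ observed in Ref.~\cite{TWG}, but
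its counterpart on the invertible side. For the design of switching
networks, the proof suggests one requirement beyond the usual eigenvalue
conditions: each cluster should stay split long enough for its parts to
resynchronize.

\end{document}
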